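\documentclass[onecolumn,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{braket}
\usepackage{hyperref}

\newcommand*{\Tr}{\operatorname{Tr}}
\newcommand*{\tr}{\operatorname{tr}}
\newcommand*{\re}{\operatorname{Re}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\C}{\mathbb{C}}
\newcommand*{\qedbox}{\hfill$\square$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Generic Translation-Invariant Local Non-Hermitian Hamiltonians\\ Obey a Weak Eigenstate Thermalization Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In non-Hermitian random matrices, biorthogonal expectation values fluctuate between eigenstates by as much as their mean. This has been taken to show that such eigenstates do not thermalize. We prove that for every pair of matrices $H,A$, the eigenstate fluctuations of $A$ in $H+tA$, summed over all entropy scales and averaged over the complex coupling $t$, obey a bound independent of the dimension and of the eigenvector overlaps. For translation-invariant finite-range Hamiltonians on $V$ sites, the coupling-averaged eigenstate variance of a local observable is $O(1/V)$, both at each temperature and microcanonically on average over the entropy density. Hence almost every such Hamiltonian satisfies the weak, diagonal Eigenstate Thermalization Hypothesis for all observables within its range, where in one dimension a set of sizes of density zero is omitted. For weak generic non-Hermiticity, away from first-order transitions, the expectation values approach their Gibbs values. In an explicit family of spin chains at infinite temperature, we show that a mean square fluctuation of order $1/V$ remains after subtracting any uniformly smooth function of the complex energy density.
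\end{abstract}

\maketitle

\textit{Introduction.}---Statistical mechanics describes a large system by a few parameters. The Eigenstate Thermalization Hypothesis (ETH) \cite{Deutsch,Srednicki} asserts that this description already applies to individual energy eigenstates, in which the expectation value of a local observable should depend only on the energy density. The \textit{weak} ETH asks this of all but a vanishing fraction of the eigenstates in a thermal ensemble. For translation-invariant Hermitian systems with decaying correlations, it is a theorem \cite{BKL,Mori,IKS,KS}.

Open systems are often described by non-Hermitian Hamiltonians \cite{AGU}, whose left and right eigenvectors are biorthonormal, $\braket{L_j|R_k}=\delta_{jk}$. Cipolloni and Kudler-Flam \cite{CKF} asked whether the expectation values $\bra{L_k}A\ket{R_k}$ thermalize. They found fluctuations as large as the mean, analytically in the Ginibre ensemble and numerically in the non-Hermitian Sachdev-Ye-Kitaev (SYK) model, and concluded that non-Hermitian many-body systems violate the ETH. The cause is the large overlap $O_{kk}=\braket{L_k|L_k}\braket{R_k|R_k}$ \cite{CM,BD,Fyodorov}. Later work established the universality of eigenvector statistics for matrices with independent entries \cite{Osman,DYYY} and related the overlaps to parametric level motion \cite{FL}. Singha Roy \textit{et al.}~\cite{Roy} proposed to abandon the biorthogonal basis, and gave numerical evidence for an ETH built on right eigenvectors alone. For interacting translation-invariant systems there are numerical studies of biorthogonal expectation values \cite{CCZ}, but we know of no general theorem.

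The Hermitian proof of the weak ETH rests on the inequality
\begin{align}
\label{herm}
\sum_k|\bra{E_k}A\ket{E_k}|^2\le \Tr(A^\dagger A).
\end{align}
Its biorthogonal analog fails with any constant, even for $2\times2$ matrices, because $\bra{L_k}A\ket{R_k}$ can diverge at an exceptional point. Moreover, there is no positive Gibbs state whose correlations one could use to bound the fluctuations.

In this Letter, we show that biorthogonal eigenstates nevertheless thermalize in the weak sense, for almost every translation-invariant Hamiltonian of finite range. Theorem~\ref{main} is a substitute for \eqref{herm} that holds for all matrices after averaging over one complex coupling. It says that fluctuations of order one can occupy only a bounded number of the $\log N$ entropy scales of an $N$-dimensional spectrum, whereas a many-body system has extensively many such scales. Theorem~\ref{eth} and its corollaries give the weak ETH and an equation for the ETH function. Theorem~\ref{gibbs} recovers the Gibbs state at weak non-Hermiticity, and Theorem~\ref{lower} shows by example that the mean square fluctuations need not be smaller than the inverse volume. All of our results concern diagonal matrix elements.

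We never estimate an overlap. We use instead that eigenvalues are holomorphic in the couplings, so that suitable spectral sums are subharmonic, an observation going back to Vesentini \cite{Vesentini,Aupetit}. Bounding a thermal variance by integrating a second derivative over a coupling is familiar from spin glasses \cite{GG}. The proof of Lemma~\ref{chain} follows the pattern of Caccioppoli's energy estimate, applied to a whole ordered family of functions at once.

\textit{Structure of the spectrum at complex coupling.}---Let $H$ and $A$ be arbitrary complex $N\times N$ matrices. For $t\in\C$, list the eigenvalues $\lambda_1,\dots,\lambda_N$ of $H+tA$ with algebraic multiplicity so that $E_k=\re\lambda_k$ is nondecreasing, breaking ties by the imaginary part. Multiplying $H$ and $A$ by a common phase orders the spectrum along any other direction; the phase $i$ orders it by decay rate. With $P_k$ the spectral (Riesz) projector of the eigenvalue $\lambda_k$, define
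\begin{align}
\label{def}
A_{kk}:=\frac{\Tr(P_kA)}{\Tr P_k}.
\end{align}
For a simple eigenvalue this is $\bra{L_k}A\ket{R_k}$. We write $\|\cdot\|$ for the operator norm, $\tr=N^{-1}\Tr$, $\partial$ for the Wirtinger derivative in $t$, and $\E_r$ for the uniform average over $|t|\le r$.

We recall from \cite[Ch.~II]{Kato} that outside a finite set $\mathcal X$ of couplings, the distinct eigenvalues and their projectors are locally holomorphic, with constant multiplicities. Near $t_0\in\mathcal X$ the eigenvalues have Puiseux expansions, so $|\lambda'(t)|=O(|t-t_0|^{1/N-1})$, which is locally square integrable. Since $P'=PP'(1-P)+(1-P)P'P$, we have $\Tr[P'(H+tA)]=0$. Differentiating $\Tr[P(H+tA)]=\lambda\Tr P$ therefore shows that \eqref{def} is the derivative $\lambda'$ of the corresponding branch. Degeneracies hide nothing: where $H+tA$ is diagonalizable on an open set disjoint from $\mathcal X$, differentiating $(H+tA)P=\lambda P$ gives $PAP=\lambda'P$, so \eqref{def} equals $\bra{L_k}A\ket{R_k}$ in every biorthonormal eigenbasis.

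Each $E_k$ is continuous, and locally Lipschitz off $\mathcal X$. On a disc avoiding $\mathcal X$, the real parts of two branches agree either on a closed null set or identically, and in the second case the branches have the same derivative. Finite sets are removable for bounded Sobolev functions, so
\begin{align}
\label{grad}
E_k\in W^{1,2}_{\rm loc}(\C),\qquad 2\partial E_k=A_{kk}\quad\text{for almost every }t.
\end{align}
Note that $|\nabla u|=|2\partial u|$ for real $u$.

We need three standard facts about subharmonic functions \cite[Ch.~III]{Hormander}. First, a continuous function on $\C$ that is subharmonic off a finite set is subharmonic everywhere, and its Laplacian gives no mass to that set. In particular, $-(E_1+\dots+E_k)$ is subharmonic, since off $\mathcal X$ it is locally a maximum of finitely many harmonic functions. Second, if $u$ is subharmonic near the closed ball $B_{2r}\subset\C^M$, then
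\begin{align}
\label{riesz}
r^2\,\frac{\Delta u(B_r)}{|B_r|}+r\,\E_r|\nabla u|\le C_M\,\E_{2r}|u|,
\end{align}
where $\E_r$ averages over $B_r$. Third, if subharmonic functions converge in $L^1_{\rm loc}$, so do their gradients. The last two facts follow from testing $\Delta u$ against a cutoff function and using the Riesz decomposition.

\textit{The total fluctuation.}---The microcanonical mean and variance over the first $K$ eigenstates are
\begin{align}
\langle A\rangle_K:=\frac1K\sum_{k\le K}A_{kk},\qquad
\sigma_K^2(A):=\frac1K\sum_{k\le K}\left|A_{kk}-\langle A\rangle_K\right|^2,
\end{align}
and we set $\langle A\rangle_0=0$. The entropy of this ensemble is $\log K$, so a sum with weight $1/K$ is a sum over entropy scales.

\begin{theorem}
\label{main}
Let $H,A$ be any $N\times N$ matrices, let $r>0$, and put $\Gamma=\|H\|/r+2\|A\|$. Then
\begin{align}
\label{total}
\E_r\sum_{K=1}^N\frac{\sigma_K^2(A)}{K}\le
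\E_r\sum_{k=1}^N\frac{|A_{kk}-\langle A\rangle_{k-1}|^2}{k}\le 48\,\Gamma^2 .
\end{align}
Moreover, for any integers $0=K_0<K_1<\dots<K_n\le N$,
\begin{align}
\label{variation}
\E_r\sum_{j=1}^n\left|\langle A\rangle_{K_j}-\langle A\rangle_{K_{j-1}}\right|^2\le48\,\Gamma^2 .
\end{align}
\end{theorem}

Both bounds come from the following lemma.

\begin{lemma}
\label{chain}
Let $\chi$ be a real Lipschitz function of compact support in $\C$. Let $u_1,\dots,u_n\in W^{1,2}_{\rm loc}$ be continuous, with $W\ge u_1\ge\dots\ge u_n\ge0$ on the support of $\chi$ for a constant $W$. Let $m_1,\dots,m_n\in W^{1,2}_{\rm loc}$ be subharmonic, and set $\mu_j=\nabla m_j$, $\mu_0=0$. If
\begin{align}
D_j:=(2\nabla u_j-\mu_j-\mu_{j-1})\cdot(\mu_j-\mu_{j-1})\ge0
\end{align}
almost everywhere for every $j$, then
\begin{align}
\label{lemmaeq}
\int\chi^2\sum_{j=1}^nD_j\le4W^2\int|\nabla\chi|^2 .
\end{align}
\end{lemma}

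\noindent\textit{Proof.} Increasing $W$ by an arbitrarily small amount, we may assume that $u_1<W$ near the support of $\chi$. Set
\begin{align}
u_{n+1}=0,\qquad \psi_j=\frac1{W-u_j},\qquad \phi_j=\log\frac{\psi_j}{\psi_{j+1}} .
\end{align}
The function $\chi^2\phi_j$ is nonnegative, compactly supported and in $W^{1,2}$. By mollification it is an admissible test function for $\Delta m_j\ge0$, so
\begin{align}
\label{test}
\int\chi^2\sum_{j=1}^n\nabla\phi_j\cdot\mu_j\le-2\int\chi\sum_{j=1}^n\phi_j\,\nabla\chi\cdot\mu_j .
\end{align}
We have $\nabla\phi_j=\psi_j\nabla u_j-\psi_{j+1}\nabla u_{j+1}$. Summing by parts twice,
\begin{align}
\sum_{j=1}^n\nabla\phi_j\cdot\mu_j
&=\sum_{j=1}^n\psi_j\,\nabla u_j\cdot(\mu_j-\mu_{j-1})
=\frac12\sum_{j=1}^n\psi_j\left(D_j+|\mu_j|^2-|\mu_{j-1}|^2\right)\nonumber\\
&=\frac12\sum_{j=1}^n\psi_jD_j+\frac12\sum_{j=1}^n(\psi_j-\psi_{j+1})|\mu_j|^2+\frac12\psi_{n+1}|\mu_n|^2 .
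\label{abel}
\end{align}
On the support of $\chi$, the Cauchy-Schwarz inequality applied to $\phi_j=\int_{u_{j+1}}^{u_j}(W-u)^{-1}du$ gives $\phi_j^2\le(u_j-u_{j+1})(\psi_j-\psi_{j+1})$. Hence
\begin{align}
\label{absorb}
2|\chi|\,\phi_j\,|\nabla\chi|\,|\mu_j|\le\frac12\chi^2(\psi_j-\psi_{j+1})|\mu_j|^2+2(u_j-u_{j+1})|\nabla\chi|^2 .
\end{align}
Insert \eqref{abel} and \eqref{absorb} into \eqref{test}. The terms containing $\psi_j-\psi_{j+1}$ cancel, and the differences $u_j-u_{j+1}$ add up to $u_1\le W$. This leaves
\begin{align}
\frac12\int\chi^2\sum_{j=1}^n\psi_jD_j\le2W\int|\nabla\chi|^2,
\end{align}
and \eqref{lemmaeq} follows from $\psi_j\ge1/W$ and $D_j\ge0$.\qedbox

\noindent\textit{Proof of Theorem~\ref{main}.} Take $\chi=1$ for $|t|\le r$, $\chi=\log_2(2r/|t|)$ for $r\le|t|\le2r$, and $\chi=0$ elsewhere, so that $\int|\nabla\chi|^2=2\pi/\log2$. On the support of $\chi$ we have $|E_k|\le r\Gamma$. Put
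\begin{align}
W=2r\Gamma,\qquad u_k=r\Gamma-E_k,\qquad m_k=\frac{u_1+\dots+u_k}{k}.
\end{align}
The right side of \eqref{lemmaeq}, divided by the area $\pi r^2$, equals $32\Gamma^2/\log2\le48\Gamma^2$.

The $m_k$ are subharmonic, and $\nabla u_k=k\mu_k-(k-1)\mu_{k-1}$. With $\delta_k=\langle A\rangle_k-\langle A\rangle_{k-1}$, Eq.~\eqref{grad} gives
\begin{align}
D_k=(2k-1)|\mu_k-\mu_{k-1}|^2=(2k-1)|\delta_k|^2\ge k|\delta_k|^2=\frac{|A_{kk}-\langle A\rangle_{k-1}|^2}{k}.
\end{align}
The lemma now yields the second inequality in \eqref{total}. The first follows from the updating formula for a sample variance, $K\sigma_K^2=\sum_{k=2}^Kk(k-1)|\delta_k|^2$, and from $\sum_{K\ge k}K^{-2}\le1/(k-1)$.

For \eqref{variation}, note that $W\ge m_1\ge\dots\ge m_N\ge0$ on the support of $\chi$. Apply the lemma with the functions $m_{K_1},\dots,m_{K_n}$ in both roles. Then $D_j=|\langle A\rangle_{K_j}-\langle A\rangle_{K_{j-1}}|^2$.\qedbox

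Theorem~\ref{main} is compatible with the Ginibre calculation of \cite{CKF}. There the variance at $\lambda$ is proportional to $1-|\lambda|^2$, which is typically of order $(K/N)^{2/3}$ among the $K\gg1$ leftmost eigenvalues. The fluctuations are thus large only when $\log K=\log N-O(1)$.

\textit{Diagonal ETH.}---Consider the periodic lattice $(\mathbb Z/L\mathbb Z)^d$, with $V=L^d$ sites, $q\ge2$ states per site, and $N=q^V$. Fix a finite set $X\subset\mathbb Z^d$, take $L$ larger than its diameter, and let $\mathcal B$ be the complex vector space of all operators on $X$. (For lattice fermions, take all even operators.) For $h,a\in\mathcal B$, with translates $h_x,a_x$, put
\begin{align}
H=\sum_xh_x,\qquad A=\sum_xa_x .
\end{align}
If $a$ is a number operator, for example, the real and imaginary parts of $t$ are a chemical potential and a uniform loss or gain rate. The spectral projectors of $H+tA$ commute with translations, so the \textit{local} observable has diagonal elements $a_{kk}=A_{kk}/V$. In the diagonalizable case discussed above, this is $\bra{L_k}a\ket{R_k}$ in any eigenbasis of definite momentum.

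The microcanonical ensemble of entropy density $s\in[0,\log q]$ consists of the first $K(s)=\lfloor e^{sV}\rfloor$ eigenstates. The canonical ensemble at $\beta\in\C$ is defined by
\begin{align}
\label{canonical}
p_k=\frac{|e^{-\beta\lambda_k}|}{\sum_j|e^{-\beta\lambda_j}|},\qquad
\langle a\rangle^{\rm can}_\beta=\sum_kp_ka_{kk},\qquad
\operatorname{Var}_\beta(a)=\sum_kp_k\left|a_{kk}-\langle a\rangle^{\rm can}_\beta\right|^2 .
\end{align}
Real $\beta$ gives Boltzmann weights, and $\beta=2iT$ weights each mode by its survival probability at time $T$. At $\beta=0$ all eigenstates count equally, and $\langle a\rangle_0^{\rm can}=\tr a$.

\begin{theorem}
\label{eth}
Let $h,a\in\mathcal B$, $r>0$ and $\gamma=\|h\|/r+2\|a\|$. With an absolute constant $C$, the eigenstates of $H+tA$ satisfy
\begin{align}
\E_r\int_0^{\log q}\sigma^2_{K(s)}(a)\,ds&\le\frac{48\gamma^2}{V},\label{mc}\\
\E_r\operatorname{Var}_\beta(a)&\le\frac{C\gamma}{|\beta|\,r\,V}\qquad(\beta\ne0),\label{can}\\
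\E_r\frac1N\sum_k|a_{kk}-\tr a|^2&\le\frac{C|X|^2\gamma^2}{V}.\label{inf}
\end{align}
\end{theorem}

\noindent\textit{Proof.} For any $G\ge0$,
\begin{align}
\label{change}
\int_0^{\log q}G(K(s))\,ds=\frac1V\sum_{K<N}G(K)\log\left(1+\frac1K\right)\le\frac1V\sum_{K\le N}\frac{G(K)}K .
\end{align}
Since $\Gamma\le V\gamma$ and $a_{kk}=A_{kk}/V$, Eq.~\eqref{mc} follows from \eqref{total}.

For \eqref{can}, let
\begin{align}
\label{F}
F=\frac1V\log\left(\frac1N\sum_k|e^{-\beta\lambda_k}|\right).
\end{align}
Off $\mathcal X$, the exponents $-\re(\beta\lambda_k)$ are harmonic when the branches are labeled holomorphically. Differentiating gives
\begin{align}
\label{FD}
2\partial F=-\beta\langle a\rangle_\beta^{\rm can},\qquad\Delta F=|\beta|^2V\operatorname{Var}_\beta(a).
\end{align}
Thus the continuous function $F$ is subharmonic. Also $|F|\le|\beta|r\gamma$ for $|t|\le2r$, so \eqref{riesz} proves \eqref{can}.

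For \eqref{inf}, subtract from $h$ and $a$ their normalized traces. This does not change the left side, and $\tr[(h+ta)^\dagger(h+ta)]\le r^2\gamma^2$ still holds for $|t|\le2r$. Let
\begin{align}
\label{Phi}
\Phi=\frac1{NV}\sum_k|\lambda_k|^2,\qquad\text{so that}\qquad \partial\bar\partial\Phi=\frac VN\sum_k|a_{kk}|^2\quad\text{off }\mathcal X .
\end{align}
Then $\Phi$ is subharmonic, and Schur's inequality gives $\Phi\le V^{-1}\tr[(H+tA)^\dagger(H+tA)]$. Traceless terms with disjoint supports are orthogonal, and each translate of $X$ meets at most $|X|^2$ translates. Hence $0\le\Phi\le|X|^2r^2\gamma^2$ for $|t|\le2r$, and \eqref{riesz} proves \eqref{inf}.\qedbox

The radius may shrink with the volume. For \textit{every} $h$, a random complex field of size $r\gg V^{-1/2}$ makes all three averages tend to zero. We can also dispense with averaging.

\begin{corollary}[Weak ETH]
\label{ae}
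Fix $\beta\in\C$. For Lebesgue almost every $h\in\mathcal B$, the eigenstates of $H$ itself satisfy, for all $a\in\mathcal B$,
\begin{align}
\label{weak}
\int_0^{\log q}\sigma^2_{K(s)}(a)\,ds+\operatorname{Var}_\beta(a)\longrightarrow0 .
\end{align}
For $d\ge2$ the limit is over all $L\to\infty$. For $d=1$ it is over $L$ outside a set of density zero, which may depend on $h$ and $\beta$.
\end{corollary}

\noindent\textit{Proof.} The left side is a nonnegative quadratic form in $a$, so it suffices to treat its sum $\Sigma_L(h)$ over a basis of $\mathcal B$. For each basis element $a$, apply Theorem~\ref{eth} on the lines $h+\C a$. Fubini's theorem gives $\int_U\Sigma_L\le C_U/V$ for every bounded open $U\subset\mathcal B$. Therefore
\begin{align}
\sum_L\frac{L^{d-1}\Sigma_L(h)}{\log^2(L+1)}<\infty
\end{align}
for almost every $h$. If $d\ge2$, this forces $\Sigma_L(h)\to0$. If $d=1$, the number of $L\le L_0$ with $\Sigma_L(h)>L^{-1/2}$ is $O(L_0^{1/2}\log^2L_0)$.\qedbox

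Translation invariance was used only to pass from $A/V$ to $a$. With $A/V$ in place of $a$ and $\gamma=\Gamma/V$, Eqs.~\eqref{mc} and \eqref{can} hold for arbitrary matrices of size $q^V$. They therefore cover intensive observables in disordered and all-to-all models of extensive norm, such as the mean fermion density in the non-Hermitian SYK model with a random complex chemical potential. They do not constrain the single-site occupations studied in \cite{CKF}.

\textit{The ETH function.}---We next describe the value around which the $a_{kk}$ concentrate. Let $f_L(s,t)=\langle a\rangle_{K(s)}$, computed in $H+tA$.

\begin{corollary}
\label{function}
For all $h,a\in\mathcal B$, $r>0$ and $0<\eta<\log q$,
\begin{align}
\label{holder}
\E_r\int_0^{\log q-\eta}|f_L(s+\eta,t)-f_L(s,t)|^2\,ds\le48\gamma^2\eta .
\end{align}
Every sequence of sizes $L\to\infty$ has a subsequence along which, for some function $e$,
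\begin{align}
\label{firstlaw}
\frac{E_{K(s)}}V\to e(s,t),\qquad a_{K(s)K(s)}\to2\partial e(s,t)\qquad\text{in }L^1_{\rm loc}(ds\,d^2t).
\end{align}
For almost every $t$, there is a function $f_{a,t}$ of one real variable such that $2\partial e(s,t)=f_{a,t}(e(s,t))$ for almost every $s$.
\end{corollary}

In the limit, then, the expectation value in a typical single eigenstate is a function of its energy density. It is obtained by differentiating the energy at fixed entropy, as in the first law of thermodynamics.

\medskip
\noindent\textit{Proof.} For \eqref{holder}, apply \eqref{variation} to the distinct values among the $K(s_0+j\eta)$ and integrate over $s_0\in[0,\eta)$.

Let $e_L(s,t)$ be the mean of $E_k/V$ over $k\le K(s)$. It is locally bounded uniformly in $L$, nondecreasing in $s$, and superharmonic in $t$. Its derivative $2\partial e_L=f_L$ is bounded in $L^2_{\rm loc}(d^2t)$ uniformly in $s$ and $L$, by \eqref{variation} with $n=1$. The $e_L$ thus have locally uniformly bounded variation in $(s,t)$, and a subsequence converges to some $e$ in $L^1_{\rm loc}$ and almost everywhere. For almost every $s$ we then have $e_L(s,\cdot)\to e(s,\cdot)$ in $L^1_{\rm loc}$, and superharmonicity gives $f_L(s,\cdot)\to2\partial e(s,\cdot)$ in $L^1_{\rm loc}$. The uniform $L^2$ bound allows us to integrate this over $s$.

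It remains to replace averages by single eigenstates. Since $|a_{KK}-\langle a\rangle_K|\le|a_{KK}-\langle a\rangle_{K-1}|$, Eqs.~\eqref{total} and \eqref{change} show that $a_{K(s)K(s)}-f_L\to0$ in $L^2_{\rm loc}$. If $\overline E_K$ is the mean of $E_1,\dots,E_K$, then $E_K-\overline E_K=(K-1)(\overline E_K-\overline E_{K-1})\ge0$. By \eqref{change},
\begin{align}
\int_0^{\log q}\left|\frac{E_{K(s)}}V-e_L(s,t)\right|ds\le\frac{\overline E_N-\overline E_1}{V^2}=O(V^{-1})
\end{align}
locally uniformly in $t$. This proves \eqref{firstlaw}.

Two Sobolev functions have equal gradients almost everywhere on the set where they agree. By Fubini's theorem, for almost every $t$ and almost every pair $(s,s')$, the equality $e(s,t)=e(s',t)$ implies $\partial e(s,t)=\partial e(s',t)$. The monotone function $e(\cdot,t)$ is injective outside countably many intervals of constancy, and on each of these $\partial e(\cdot,t)$ is almost everywhere constant. This defines $f_{a,t}$.\qedbox

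\textit{Weak non-Hermiticity.}---Near a Hermitian system, we can identify the thermal value. Let $h$ and $a^1,\dots,a^M\in\mathcal B$ be Hermitian, let $\beta>0$, and put $H(g)=H+\sum_\alpha g_\alpha A^\alpha$ for $g\in\C^M$. Let $\omega(a)=\Tr(e^{-\beta H}a)/\Tr e^{-\beta H}$ be the ordinary Gibbs state. For real $y$, let $\Pi_L(y)=V^{-1}\log\tr e^{-\beta H(y)}$ be the Hermitian pressure, and define
\begin{align}
\kappa_L(r):=\frac1{\beta r^2}\sup_{|y|\le2r}\left[\Pi_L(y)-\Pi_L(0)-y\cdot\nabla\Pi_L(0)\right].
\end{align}
This is at most twice the largest static susceptibility $\beta^{-1}\|\nabla^2\Pi_L(y)\|$ on $|y|\le2r$.

\begin{theorem}
\label{gibbs}
Let $g$ be uniformly distributed in the ball of radius $r$ in $\C^M$. The eigenstates of $H(g)$, with the weights \eqref{canonical}, satisfy for each $\alpha$
\begin{align}
\label{gibbseq}
\E_r\sum_kp_k\left|a^\alpha_{kk}-\omega(a^\alpha)\right|\le C_M\left(r\,\kappa_L(r)+\sqrt{\frac{\kappa_L(r)}{\beta V}}\right).
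\end{align}
If the infinite-volume pressure is differentiable at $y=0$, the right side tends to zero when $L\to\infty$ is followed by $r\to0$.
\end{theorem}

Differentiability means that there is no first-order transition in these couplings. In one dimension it holds at every positive temperature \cite{Araki}. Because $L\to\infty$ is taken first, the non-Hermitian perturbation is extensive.

\medskip
\noindent\textit{Proof.} Define $F(g)$ by \eqref{F}. It is continuous and subharmonic on every complex line, hence subharmonic on $\C^M$. In an orthonormal basis that makes $H(g)$ triangular, the $E_k$ are the diagonal entries of its Hermitian part $H(\re g)$. Jensen's inequality gives $F(g)\le\Pi_L(\re g)$, with equality at $g=0$. Since $\partial\Pi_L/\partial y_\alpha=-\beta\omega(a^\alpha)$ at $y=0$, the subharmonic function
\begin{align}
u(g)=F(g)-\Pi_L(0)+\beta\sum_\alpha\omega(a^\alpha)\re g_\alpha
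\end{align}
satisfies $u(0)=0$ and $u\le\beta r^2\kappa_L$ on $B_{2r}$. The mean value inequality gives $\E_{2r}u\ge0$, and so $\E_{2r}|u|\le2\beta r^2\kappa_L$. Applying \eqref{FD} in each coordinate and then \eqref{riesz},
\begin{align}
r^2\beta^2V\,\E_r\operatorname{Var}_\beta(a^\alpha)+r\beta\,\E_r\left|\langle a^\alpha\rangle^{\rm can}_\beta-\omega(a^\alpha)\right|\le2C_M\beta r^2\kappa_L .
\end{align}
The triangle and Cauchy-Schwarz inequalities give \eqref{gibbseq}, with a new constant.

The convex functions $\Pi_L$ converge locally uniformly to the infinite-volume pressure \cite{Israel}. If the limit is differentiable at $0$, then $\nabla\Pi_L(0)$ converges to its gradient, and $\lim_Lr^2\kappa_L(r)=o(r)$. This proves the last claim.\qedbox

\textit{Size of the fluctuations.}---For a chaotic Hermitian system, the ETH predicts that the $a_{kk}$ lie exponentially close to a smooth function of the energy density. We now show that the polynomial rate in \eqref{inf} cannot in general be improved in this way. On a spin-$\frac12$ chain with Pauli matrices $Z_x$, consider
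\begin{align}
\label{model}
H(t,z)=\sum_x\left(\frac{Z_xZ_{x+1}+iZ_xZ_{x+2}}{\sqrt2}+tZ_x+z\,b_x\right),\qquad a=Z_1,
\end{align}
where $b$ is an arbitrary operator on three consecutive sites. The model is classical at $z=0$. We take $|z|=1$ with $b$ independent of $L$, so that the perturbation is extensive. Define
\begin{align}
\mathcal R_\Lambda(t,z)=\inf_f\frac1N\sum_k\left|a_{kk}-f(\lambda_k/L)\right|^2,
\end{align}
where $f:\C\to\C$ ranges over $C^2$ functions whose real second derivatives are bounded by $\Lambda$. The function may depend on $t$, $z$ and $L$.

\begin{theorem}
\label{lower}
There are absolute constants $r_0,C>0$ such that, for $0<r\le r_0$, $\|b\|\le r^2/1000$, $L\ge5$ and $\Lambda\ge0$,
\begin{align}
\label{lowereq}
\int_0^{2\pi}\frac{d\theta}{2\pi}\;\E_r\,\mathcal R_\Lambda(t,e^{i\theta})\ge\frac1{36L}-\frac{C\Lambda^2}{L^2}.
\end{align}
\end{theorem}

\noindent\textit{Proof.} Subtracting the trace of $b$ only translates the spectrum, so we may assume $\tr b=0$ and $\tr(b^\dagger b)\le(r^2/1000)^2$. Then $B=\sum_xb_x$ satisfies $L^{-1}\tr(B^\dagger B)\le5\,(r^2/1000)^2$. Put $\tau=r/2$, and work in the region $|t|<2\tau$, $|z|<2$. Subscripts $t,\bar t,z,\bar z$ denote Wirtinger derivatives, and unlabeled integrals are over $t$.

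Let $\Phi$ be as in \eqref{Phi}, and let $Q=(NL)^{-1}\sum_k\lambda_k^2=L^{-1}\tr H(t,z)^2$. The function $\Phi$ is continuous and subharmonic on every complex line, that is, plurisubharmonic. For $L\ge5$ the Pauli strings in $H(t,0)$ are distinct. Schur's inequality then gives, for small $r_0$,
\begin{align}
\label{pinch}
\Phi(t,0)=1+|t|^2,\qquad\Phi(t,z)\le1+|t|^2+\frac{\tau^2}{10},\qquad|Q|\le C\tau^2,\qquad|Q_t|\le C\tau .
\end{align}

We first treat $\Lambda=0$, where $f$ is real affine. Give $\C^N$ the inner product $(x,y)=N^{-1}\sum_kx_k^*y_k$, and set $\ell_k=\lambda_k/\sqrt L$ and $w_k=\sqrt L\,a_{kk}$. The vectors $\ell,\ell^*,w$ are orthogonal to the constant vector. For each $z$ and all but finitely many $t$,
\begin{align}
(w,w)=\Phi_{t\bar t},\qquad(\ell,w)=\Phi_t,\qquad(\ell^*,w)=Q_t/2 .
\end{align}
The Gram matrix of $\ell,\ell^*$ has eigenvalues $\Phi\pm|Q|$. Projecting $w$ onto their span, we find that wherever $\Phi-|Q|\ge1/2$,
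\begin{align}
\label{regress}
L\,\mathcal R_0\ge\Phi_{t\bar t}-2|\Phi_t|^2-\tfrac12|Q_t|^2 .
\end{align}

To localize to that set, let $\psi=1-\tau^2+2|t|^2$, $v=\max(\Phi,\psi)$ and $u=v-\psi$. The function $v$ is continuous and plurisubharmonic. By \eqref{pinch},
\begin{align}
\label{ubounds}
u(t,0)=(\tau^2-|t|^2)_+,\qquad0\le u(t,z)\le(1.1\tau^2-|t|^2)_+ .
\end{align}
On the open set $\{u>0\}$ we have $v=\Phi>1-\tau^2$, so \eqref{regress} holds there when $r_0$ is small. Regarding $v_{t\bar t}$ as a positive measure in $t$, define
\begin{align}
\mathcal E(z)=\int u\,(2+v_{t\bar t}).
\end{align}
This is the Monge-Amp\`ere energy, whose subharmonicity in $z$ is well known in K\"ahler geometry \cite{BBGZ}. We verify what we need. If $u$ is smooth, then $v_{t\bar t}=2+u_{t\bar t}$ and integration by parts gives
\begin{align}
\mathcal E_z=2\int u_z\,v_{t\bar t},\qquad
\mathcal E_{z\bar z}=2\int\left(v_{z\bar z}\,v_{t\bar t}-|v_{z\bar t}|^2\right)\ge0 .
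\end{align}
In general, mollify $u$ in $(t,z)$ with a radial kernel. Mollification changes $\psi$ only by a constant, so $u+\psi$ remains plurisubharmonic. For each $|z|\le1$, the mollified functions converge uniformly, and the measures $v_{t\bar t}$ converge weakly with uniformly bounded local mass. The mean value inequality therefore passes to the limit. Writing $\E_\theta$ for the average over $z=e^{i\theta}$, we obtain $\E_\theta\mathcal E\ge\mathcal E(0)=3\pi\tau^4/2$. Together with \eqref{ubounds}, this gives
\begin{align}
\label{mass}
\E_\theta\int u\,\Phi_{t\bar t}=\E_\theta\left(\mathcal E-2\int u\right)\ge(1.5-1.21)\pi\tau^4=0.29\,\pi\tau^4 .
\end{align}
Here the measure $\Phi_{t\bar t}$ equals its pointwise density, since it gives no mass to $\mathcal X$.

The other terms in \eqref{regress} are smaller. For each $z$, the function $u$ is continuous, compactly supported and in $W^{1,2}$, so
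\begin{align}
\int|u_t|^2=\int u\,(2-v_{t\bar t})\le2\int u\le C\tau^4 .
\end{align}
On $\{u>0\}$ we have $\Phi_t=u_t+2t^*$. Hence $\int u\,(|\Phi_t|^2+|Q_t|^2)\le C\tau^6$. For small $r_0$, Eqs.~\eqref{regress} and \eqref{mass} give $\E_\theta\int u\,L\mathcal R_0\ge\pi\tau^4/4$. Using $u\le1.1\tau^2$ and dividing by the area $4\pi\tau^2$, we conclude that $\E_\theta\E_r\mathcal R_0\ge1/(18L)$.

Finally, Weyl's majorant theorem \cite{Bhatia} gives $N^{-1}\sum_k|\lambda_k|^4\le\tr[(H^\dagger H)^2]$ for $H=H(t,z)$. This is at most $CL^2$, because a product of four traceless local terms has zero trace unless each overlaps another. Replacing $f$ by its affine Taylor polynomial at $0$ thus causes a mean square error of at most $C\Lambda^2/L^2$. So $\mathcal R_0\le2\mathcal R_\Lambda+2C\Lambda^2/L^2$, which proves \eqref{lowereq}.\qedbox

At special couplings the fluctuations can be of order one even in a translation-invariant system, so the average in \eqref{inf} cannot be dropped. Take two species of fermions on a ring of prime length $L\ge7$, with
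\begin{align}
h_x=c_x^\dagger(c_x+c_{x+1})-d_x^\dagger(d_x+d_{x+1})+c_x^\dagger d_x,\qquad a_x=d_x^\dagger c_x .
\end{align}
The one-particle energies of $H+tA$ are $\pm(\epsilon_j^2+t)^{1/2}$, where $\epsilon_j=1+e^{2\pi ij/L}\neq0$ and $0\le j<L$. At $t=0$ the many-body eigenvalues are $\sum_j\nu_j\epsilon_j$. For a uniformly chosen eigenstate, the $\nu_j\in\{0,\pm1\}$ are independent, with mean zero and variance $1/2$.

The eigenvalue determines $\nu$. Indeed, the only rational relation among the $L$th roots of unity is that their sum vanishes. If $\sum_j\delta_j\epsilon_j=0$ for integers $|\delta_j|\le2$, then $\delta_1=\dots=\delta_{L-1}$ and $(L-2)\delta_1=-2\delta_0$, which forces $\delta=0$. Hence $a_{kk}=L^{-1}\sum_j\nu_j/(2\epsilon_j)$, and
\begin{align}
\frac1N\sum_k|a_{kk}-\tr a|^2=\frac1{32L^2}\sum_{j=0}^{L-1}\frac1{\cos^2(\pi j/L)}=\frac1{32}.
\end{align}

\textit{Discussion.}---We have shown that the non-orthogonality of eigenvectors does not prevent weak eigenstate thermalization. For translation-invariant finite-range interactions with generic complex couplings, we proved (1) that biorthogonal expectation values concentrate, with a coupling-averaged variance $O(1/V)$, (2) that their subsequential limits are functions of the energy density obeying the first law, and (3) that they approach the Gibbs values at weak non-Hermiticity, away from first-order transitions. No assumption of chaos was needed. The violation discovered in \cite{CKF} survives in a weaker form, since in the chains of Theorem~\ref{lower} the mean square fluctuations are suppressed only by the volume and not exponentially.

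Several questions remain. Families defined by a reality condition, such as Lindbladians and $\mathcal{PT}$-symmetric Hamiltonians, have measure zero among complex couplings, and our results reach them only after a vanishing complex perturbation. We have not shown that the limit $e(s,t)$ is independent of the subsequence. The lower bound \eqref{lowereq} is a mean square statement, and does not give the distribution of the rescaled fluctuations; the heavy-tailed law proposed in \cite{CKF} is the natural candidate in chaotic models. It would also be valuable to find a counterpart of Theorem~\ref{main} for off-diagonal matrix elements, which govern dissipative dynamics.

\end{document}
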